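# Stopping Self-Guided Belief Propagation Early – The Solution Path Brackets the Exact Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-guided belief propagation (SBP) switches on the couplings of a graphical model gradually and reports the last fixed point it reaches. We ask where along its solution path the exact marginals lie. For connected attractive models with positive fields and at least one loop, every variable passes its exact marginal strictly before the endpoint, and we bound how early this can happen. Suppose the couplings are at most $J\le 1$, the fields are at least $\theta$, and the girth exceeds $2k$. We show that: (i) all exact marginals are attained within the last $O(J^k/\theta)$ fraction of the path, so that one run of SBP gives two-sided bounds; and (ii) for $\theta\le1$, the endpoint has relative error $O(J^k/\theta^{4/3})$ in every mean. Neither bound depends on the size or the degrees of the graph, and neither requires a unique fixed point. We also prove matching lower bounds on the required field strength for $k\in\{1,2,3,5\}$, and for (i) for every $k$.

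**Index Terms.** Graphical models, belief propagation, homotopy continuation, early stopping, correlation inequalities.

## 1 Introduction

Belief propagation (BP) is a standard way to approximate the marginals of a graphical model with loops. It is fast, but its output gives no indication of its error. This remains so even when BP reaches the global minimum of the Bethe free energy.

Knoll, Weller, and Pernkopf [8] introduced self-guided belief propagation (SBP). It multiplies all couplings by a parameter $\zeta$ and follows the BP fixed point from $\zeta=0$ to $\zeta=1$. Their accuracy analysis compares the endpoint with other fixed points of the same model. In an experiment on frustrated grids, however, they observed that the error first decreases and then increases along the path, and they suggested that stopping early might help.

This raises a question about the path itself: *does it pass through the exact marginals of the target model, and if so, where?*

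In this work, we answer the question for unidirectional models, the class covered by the accuracy theorems of [8]. It is known that BP overestimates the means of these models. Our main result is a reverse inequality: with slightly weaker couplings, BP underestimates every mean. Let $m_i$ be the exact mean and $\tilde m_i(\zeta)$ the estimate along the path. If the girth exceeds $2k$ and $\varepsilon=J(\tanh J)^{k-1}/\theta\le 1/2$, then

$$
\tilde m_i(\zeta_0)\le m_i\le \tilde m_i(1)\quad\text{for all } i,\qquad\text{where}\quad \tanh(\zeta_0J)=\frac{1-\varepsilon}{1+\varepsilon}\tanh J .
$$

The case $k=1$ covers all simple graphs.

We further identify two distinct field scales as $J\to0$. The interval $[\zeta_0,1]$ shrinks to the endpoint when $\theta\gg J^k$, whereas the endpoint is accurate at every variable when $\theta\gg J^{3k/4}$. The first scale is optimal for every $k$, and the second is optimal for $k\in\{1,2,3,5\}$.

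Section 2 collects the background and related work. Section 3 describes the stopping point and summarizes its properties. Section 4 contains the proofs, and Section 5 concludes.

## 2 Background

We first specify the models and the solution path. We then review earlier accuracy results and prepare the correlation inequalities that we need.

### 2.1 Model Specification

Let $\mathcal G=(V,E)$ be a finite, simple, connected graph with at least one edge, and let $N(i)$ denote the neighbors of $i$. We consider

$$
P(\mathbf x)\propto\exp\Big(\sum_{(i,j)\in E}J_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i\Big),\qquad \mathbf x\in\{-1,+1\}^V .
$$

Throughout, the model is *unidirectional*, with $0<J_{ij}\le J$ and $\theta_i\ge\theta>0$. It is *homogeneous* if all $J_{ij}=J$ and all $\theta_i=\theta$.

We write $t_{ij}=\tanh J_{ij}$ and $\tau=\tanh J$. The exact mean is $m_i=\mathbb E(x_i)$, and the *effective field* is $h_i=\operatorname{artanh}m_i$.

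### 2.2 Belief Propagation and the Solution Path

For $t\in[0,1)$ let

$$
f_t(y)=\operatorname{artanh}(t\tanh y),\qquad f_t'(y)=\frac{t}{1+(1-t^2)\sinh^2y}. \tag{1}
$$

This function is nondecreasing, $t$-Lipschitz, and concave on $[0,\infty)$. Given weights $p_{j\to i}\in[0,1)$ on the directed edges, define

$$
F_p(y)_{i\to l}=\theta_i+\sum_{j\in N(i)\setminus l}f_{p_{j\to i}}(y_{j\to i}).
$$

For $p_{j\to i}=\tanh(\zeta J_{ij})$, this is the BP update of the scaled model, written in cavity fields. A vector $y\ge0$ is a *subsolution* if $y\le F_p(y)$ and a *supersolution* if $y\ge F_p(y)$. The following concavity argument is standard (cf. [3], [9]).

**Lemma 1 (Comparison).** *Every subsolution lies below every supersolution. The map $F_p$ has exactly one nonnegative fixed point, and this fixed point is stable.*

*Proof.* Let $y$ be a subsolution and $z$ a supersolution, so that $z\ge\theta$. Let $\lambda\in(0,1]$ be maximal with $\lambda y\le z$. Then

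$$z\ge F_p(\lambda y)\ge\lambda y+(1-\lambda)\theta,$$

which forces $\lambda=1$. This also gives uniqueness. Iterating $F_p$ from zero produces a bounded increasing sequence, whose limit $y^\circ$ is a fixed point. The Jacobian there is nonnegative and satisfies $F_p'(y^\circ)y^\circ\le y^\circ-\theta$, so its spectral radius is below one. ∎

Let $\tilde\eta(\zeta)$ be this fixed point for the scaled model. By the implicit function theorem, it is a smooth curve from which no other path of fixed points branches. It is therefore the solution path of SBP. The estimates along the path are

$$
\tilde h_i(\zeta)=\theta_i+\sum_{j\in N(i)}f_{\tanh(\zeta J_{ij})}\big(\tilde\eta_{j\to i}(\zeta)\big),\qquad \tilde m_i(\zeta)=\tanh\tilde h_i(\zeta).
$$

By Lemma 1, $\tilde\eta(\zeta)$ is nondecreasing. Hence every $\tilde m_i(\zeta)$ is strictly increasing.

### 2.3 Accuracy of the Bethe Approximation & Related Work

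For unidirectional models, the nonnegative fixed point is the global Bethe optimum [8], [9]. Upper bounds on the exact means go back to Thompson [15] for mean field and to Krinsky [10] for the Bethe approximation. Pei [14] recently used the cavity form of the latter bound on general graphs. We do not claim the inequality $m_i\le\tilde m_i(1)$ as new.

Dembo and Montanari [3] proved that BP is accurate at variables with a deep tree-like neighborhood. Dommers, Giardinà, and van der Hofstad [4] gave a degree-free estimate that decays inversely with the depth. Both compare plus and free boundary conditions. For fixed girth, the gap between these can remain of order one as $J,\theta\to0$. Bounds that propagate worst-case boundary conditions [13] have the same limitation. Our bounds can tend to zero at fixed girth.

For weak couplings, Brennecke and von Soosten [2] bounded the residual of the exact means in the naive mean-field equations. Their result is the closest precedent for our case $k=1$. We bound the distance to the fixed point itself, including at criticality, and gain a further factor $J$ each time $k$ increases.

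Finally, Leisenberger and Pernkopf [12] found empirically that reducing $\zeta$ improves the marginals of attractive models, and proposed an adaptive choice of $\zeta$. Corollary 5.1 proves such an improvement for unidirectional models.

### 2.4 Correlation Inequalities

We use three classical facts (see [5], [6]). The first two concern models with nonnegative couplings and real fields $g$.

- **FKG.** Increasing functions are nonnegatively correlated. In particular, every mean is nondecreasing in every field.
- **Griffiths' comparison.** If $J_{ij}\le J'_{ij}$ for all edges and $|g|\le g'$, then $|\mathbb E_{J,g}\prod_{v\in S}x_v|\le\mathbb E_{J',g'}\prod_{v\in S}x_v$ for every set $S$.
- **Holley's criterion.** Let $Q,Q'$ be positive distributions on subsets of $V$. Suppose that $Q'(S\cup v)/Q'(S)\ge Q(T\cup v)/Q(T)$ whenever $T\subseteq S$ and $v\notin S$. Then $Q'$ stochastically dominates $Q$.

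We also need a signed form of the GHS inequality [7]. For completeness we include its proof, which is Lebowitz's duplication argument [11].

**Lemma 2 (Covariances).** *If $|g|\le g'$, then $\operatorname{Cov}_{g'}(x_i,x_j)\le\operatorname{Cov}_g(x_i,x_j)$. Both covariances are positive if $i$ and $j$ are connected.*

*Proof.* Draw two independent configurations, and let $S$ be the set on which they agree. Let $Z_S(g)$ be the partition function on $S$ with doubled couplings and doubled fields. The interactions between $S$ and its complement cancel, so $S$ has law $Q_g(S)\propto Z_S(g)Z_{V\setminus S}(0)$.

Moreover, $\operatorname{Cov}_g(x_i,x_j)=2\,\mathbb E_{Q_g}C(S)$. Here $C(S)$ is the zero-field correlation of $i$ and $j$ on $V\setminus S$ with doubled couplings, and $C(S)=0$ if either variable lies in $S$. By Griffiths' comparison, $C$ is nonnegative and nonincreasing, and $C(\emptyset)>0$ for connected variables.

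For $v\notin S$, consider

$$
R_v(S,g)=\frac{Z_{S\cup v}(g)}{Z_S(g)}=2\,\mathbb E_{S,g}\cosh\Big(2g_v+2\sum_{w\in S}J_{vw}x_w\Big).
$$

Expanding into monomials and applying Griffiths' comparison gives $R_v(T,g)\le R_v(S,g')$ for $T\subseteq S$. The same holds with both fields equal to zero. Since

$$\frac{Q_g(S\cup v)}{Q_g(S)}=\frac{R_v(S,g)}{R_v(V\setminus(S\cup v),0)},$$

Holley's criterion shows that $Q_{g'}$ dominates $Q_g$. ∎

For $g\ge0$, Lemma 2 shows that $\lambda\mapsto\mathbb E_{\lambda g}(x_j)$ is concave on $[0,\infty)$. Hence

$$
\mathbb E_{\lambda g}(x_j)\ge\lambda\,\mathbb E_g(x_j),\qquad 0\le\lambda\le1. \tag{2}
$$

## 3 Stopping SBP Early

BP treats two neighbors $i$ and $j$ as independent once their edge is removed. In fact, conditioning on $x_i=-1$ still affects $x_j$ through the loops. This effect weakens with every edge it crosses. If it leaves a region around $i$ as only a small fraction of each local field, it acts like a small *relative* reduction of the fields. By (2), the relative change in the mean of $x_j$ is then small too, however strongly the rest of the model is correlated.

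**Definition (Leakage).** For a directed edge $j\to i$, choose a region $A\subseteq V\setminus j$ that contains $i$. For $v\notin A$, let

$$
\kappa_v=\sum t_{e_1}\cdots t_{e_{n-1}}J_{e_n}.
$$

The sum runs over all self-avoiding paths $e_1,\dots,e_n$ from $i$ to $v$ in $\mathcal G-(i,j)$ whose vertices, apart from $v$, lie in $A$. The model has *leakage at most $\varepsilon$* if every directed edge has a region with $\kappa_v\le\varepsilon\theta_v$ for all $v\notin A$.

**Example 1.** The following values of $\varepsilon$ are valid.

- *Trees: $\varepsilon=0$.* Let $A$ be the component of $i$ in $\mathcal G-(i,j)$.
- *Girth larger than $2k$: $\varepsilon=J\tau^{k-1}/\theta\le J^k/\theta$.* Let $A$ be the ball of radius $k-1$ around $i$ in $\mathcal G-(i,j)$. It excludes $j$. Each outside vertex is reached by at most one admissible path, and that path has length $k$.
- *Grid graphs of any dimension: $\varepsilon=2J\tau/\theta$.* Let $A=\{i\}\cup N(i)\setminus j$. Each outside vertex is reached by at most two admissible paths, both of length two.

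For $\varepsilon\le1/2$, we define the stopping point $\zeta_0$ by

$$
\tanh(\zeta_0J)=\rho\,\tau,\qquad \rho=\frac{1-\varepsilon}{1+\varepsilon}. \tag{3}
$$

The mean value theorem gives $J-\zeta_0J\le(1-\rho)\tau/(1-\tau^2)$, and therefore

$$
1-\zeta_0\le\varepsilon\,\frac{\sinh 2J}{J}.
$$

In practice, one includes $\zeta_0$ in the schedule of SBP and stores the pseudomarginals obtained there.

**Properties 1 (Position of the Exact Marginals).** *For a unidirectional model:*

1. *Every variable has a unique crossing point $\zeta_i^*\in[0,1]$ with $\tilde m_i(\zeta_i^*)=m_i$. If the leakage is at most $\varepsilon\le1/2$, then $\zeta_i^*\ge\zeta_0$ (see Theorem 5).*
2. *For bounded $J$ and $\theta\le1$, the relative error of the endpoint is $O(\varepsilon\theta^{-1/3})$ (see Theorem 6).*
3. *For girth larger than $2k$ with $k\in\{1,2,3,5\}$, the order of $1-\zeta_0$ and the exponent $1/3$ are both optimal (see Theorem 7).*

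## 4 Theoretical Properties

We first show that the exact model satisfies the BP equations up to a multiplicative loss on each edge. We then locate the crossing points, bound the error of the endpoint, and construct worst-case models.

### 4.1 Exact Messages

Let $\eta_{i\to j}$ be the exact effective field of $i$ in $\mathcal G-(i,j)$. We define two exact counterparts of the BP message:

$$
u_{j\to i}=h_i-\eta_{i\to j},\qquad \bar u_{j\to i}=f_{t_{ij}}\big(h_j^{\mathcal G-i}\big).
$$

The first is the increase of the effective field of $i$ when $(i,j)$ is added as its last edge. The second is the increase when $(i,j)$ is added as its first edge.

For $B\subseteq N(i)$, let $h_i(B)$ be the effective field when $i$ keeps only its edges to $B$. Thus $h_i(N(i))=h_i$ and $h_i(N(i)\setminus l)=\eta_{i\to l}$.

**Lemma 3 (Diminishing Increments).** *For every $B\subseteq N(i)$,*

$$
\theta_i+\sum_{j\in B}u_{j\to i}\;\le\; h_i(B)\;\le\;\theta_i+\sum_{j\in B}\bar u_{j\to i}.
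$$

*Proof.* Fix $j\in N(i)\setminus B$ and put $t=t_{ij}$. Let $b_\pm$ be the mean of $x_j$ in $\mathcal G-i$ with fields $\theta_v\pm s_v$, where $s_v=J_{iv}$ on $B$ and $s_v=0$ elsewhere. Set

$$\bar b=\tfrac12(b_++b_-),\qquad I=\tfrac12(b_+-b_-).$$

Adding the edge $(i,j)$ multiplies the weight of $x_i=\pm1$ by $(1\pm tb_\pm)\cosh J_{ij}$. Hence

$$
h_i(B\cup j)-h_i(B)=\frac12\ln\frac{1+tb_+}{1-tb_-}=\operatorname{artanh}\frac{t\bar b}{1+tI}. \tag{4}
$$

By FKG, $I$ is nonnegative and nondecreasing in $s$. By Griffiths' comparison, $\bar b\ge0$. By Lemma 2,

$$
\frac{\partial\bar b}{\partial s_v}=\tfrac12\big(\operatorname{Cov}_{\theta+s}(x_j,x_v)-\operatorname{Cov}_{\theta-s}(x_j,x_v)\big)\le0\qquad\text{for } s\ge0 .
$$

So the increment (4) is nonincreasing in $B$, and it lies between $u_{j\to i}$ and $\bar u_{j\to i}$. The claim follows by adding edges one at a time, starting from $h_i(\emptyset)=\theta_i$. ∎

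The next lemma is the main step. Conditioning on $x_i=-1$ can create negative fields, and (2) does not apply to those. We avoid them by first summing out the region around $i$.

**Lemma 4 (Loss per Edge).** *Let the leakage be at most $\varepsilon\le1/2$. For an edge $(i,j)$, put $t=t_{ij}$, $a=\tanh\eta_{i\to j}$, and $b=\tanh\eta_{j\to i}$. Then*

$$
\tanh u_{j\to i}=\frac{tb}{1+r(a+tb)}\qquad\text{for some } 0\le r\le\frac{\varepsilon}{1-\varepsilon}. \tag{5}
$$

*Proof.* We work in $\mathcal G-(i,j)$ with the region $A$ of the directed edge $j\to i$. Let $\mathbf y$ denote the spins outside $A$, and let $\varphi(\mathbf y)$ be the effective field of $i$ given $\mathbf y$.

First, we show that flipping $y_v$ changes $\varphi$ by at most $2\kappa_v$. Consider the model on $A$ with arbitrary fields $g$, and let $l_1,l_2,\dots$ be the neighbors of $i$ in $A$. Following Weitz [16], switch the fields that $x_i$ exerts on these neighbors from $-J_{il_n}$ to $+J_{il_n}$ one at a time. Telescoping the ratio of partition functions gives

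$$
\varphi=g_i+\sum_n f_{t_{il_n}}\big(h^{(n)}\big).
$$

Here $h^{(n)}$ is the effective field of $l_n$ in a model on $A\setminus i$ whose fields differ from $g$ by constants. Since $f_t$ is $t$-Lipschitz, induction on $|A|$ bounds $|\partial\varphi/\partial g_w|$ by the sum of $\prod_e t_e$ over all self-avoiding paths from $i$ to $w$ in $A$. Flipping $y_v$ changes $g_w$ by $2J_{wv}$, which proves the claim.

Second, we compare the conditional means $b_\pm=\mathbb E(x_j\mid x_i=\pm1)$. The conditional laws $\nu_\pm$ of $\mathbf y$ satisfy $\nu_-\propto\nu_+e^{-2\varphi}$. Define $\nu'\propto\nu_+\exp(-2\sum_v\kappa_vy_v)$. Then

$$
\nu_-(\mathbf y)\propto\nu'(\mathbf y)\exp\Big(2\sum_{v\notin A}\kappa_vy_v-2\varphi(\mathbf y)\Big),
$$

and the last factor is increasing in $\mathbf y$ by the first step.

The law $\nu_+$ is a marginal of the model on $\mathcal G-i$ with fields $g_v^+\ge\theta_v$. The law $\nu'$ is a marginal of the same model with the fields outside $A$ lowered to

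$$g_v^+-2\kappa_v\ge(1-2\varepsilon)g_v^+ .$$

Since $j\notin A$, FKG and (2) give

$$
b_-\ge\mathbb E_{\nu'}(y_j)\ge\mathbb E_{(1-2\varepsilon)g^+}(x_j)\ge(1-2\varepsilon)b_+ .
$$

Finally, define $\bar b$ and $I$ as in Lemma 3 with $B=N(i)\setminus j$. As $b_+>0$, the ratio $r=I/\bar b$ lies in $[0,\varepsilon/(1-\varepsilon)]$. Averaging over $x_i$, whose mean is $a$, gives $b=\bar b+aI=\bar b(1+ar)$. Substituting this into (4) yields (5). ∎

### 4.2 Solution Path: Crossing Points

**Theorem 5 (Property 1.1).** *Every variable has a unique crossing point $\zeta_i^*\in[0,1]$. If $\mathcal G$ contains a cycle, then $\zeta_i^*<1$ for all $i$. If the leakage is at most $\varepsilon\le1/2$, then*

$$
\tilde m_i(\zeta_0)\le m_i\le\tilde m_i(1)\qquad\text{for all } i.
$$

*Proof.* First, Griffiths' comparison gives $\bar u_{j\to i}\le f_{t_{ij}}(\eta_{j\to i})$. By Lemma 3, $\eta$ is thus a subsolution at $\zeta=1$. Lemma 1 gives $\eta\le\tilde\eta(1)$, and Lemma 3 then gives $h_i\le\tilde h_i(1)$. Since also $h_i\ge\theta_i=\tilde h_i(0)$, there is a unique crossing point.

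Second, call $j\to i$ *strict* if $\bar u_{j\to i}<f_{t_{ij}}(\tilde\eta_{j\to i}(1))$. Suppose that $(i,j)$ lies on a cycle. In $\mathcal G-(i,j)$ with the field of $i$ set to zero, the effective field of $j$ is at least $h_j^{\mathcal G-i}$. Restoring the field of $i$ increases it strictly, by Lemma 2. Hence every edge of a cycle is strict in both directions.

If $j\to i$ is strict, Lemma 3 shows that $i\to l$ is strict for every neighbor $l\ne j$. Following shortest paths away from the cycle, we find a strict incoming edge at every variable. Therefore $h_i<\tilde h_i(1)$ for all $i$.

Finally, $a+tb\le2$ in Lemma 4, so $\tanh u_{j\to i}\ge\rho\,t_{ij}\tanh\eta_{j\to i}$. The ratio $\tanh(\zeta_0y)/\tanh y$ is nondecreasing in $y>0$, because $2y/\sinh 2y$ is decreasing. Thus (3) implies $\tanh(\zeta_0J_{ij})\le\rho\,t_{ij}$, and

$$
u_{j\to i}\ge f_{\tanh(\zeta_0J_{ij})}(\eta_{j\to i}).
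$$

By Lemma 3, $\eta$ is a supersolution at $\zeta_0$. It follows that $\eta\ge\tilde\eta(\zeta_0)$ and $h_i\ge\tilde h_i(\zeta_0)$. ∎

**Corollary 5.1 (Optimal Stopping).** *If $\mathcal G$ contains a cycle, stopping at $\max_i\zeta_i^*<1$ is strictly more accurate than the endpoint at every variable. If in addition $\varepsilon\le1/2$, every minimizer of the mean squared error along the path lies in $[\zeta_0,1)$.*

*Proof.* Each error $|\tilde m_i(\zeta)-m_i|$ decreases strictly before $\zeta_i^*$ and increases strictly after it. ∎

### 4.3 Accuracy of the Endpoint

Near a phase transition, a short piece of the path can cover a wide range of marginals. To bound the error there, we use the factor $a+tb$ in (5). It shows that the loss is large only where the means are large, which is also where BP contracts strongly.

**Theorem 6 (Property 1.2).** *Let the leakage be at most $\varepsilon$, and let $\theta\le1$. Then, for every $i$,*

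$$
0\le\frac{\tilde m_i(1)-m_i}{\tilde m_i(1)}\le\frac{90}{(1-\tau)^3}\,\frac{\varepsilon}{\theta^{1/3}} .
$$

*In particular, if the girth exceeds $2k$, the relative error is at most $90(1-\tau)^{-3}J\tau^{k-1}\theta^{-4/3}$.*

*Proof.* Theorem 5 covers $\varepsilon=0$, so let $\varepsilon>0$. Write $c=1-\tau$, $M_i=\tilde m_i(1)$, and $\tilde\eta=\tilde\eta(1)$. Set

$$
\gamma=\frac{2\varepsilon}{c\,\theta^{1/3}},\qquad \Lambda=\frac{60\varepsilon}{c^3\theta^{1/3}},\qquad w_i=\Lambda+\gamma M_i^2 .
$$

If $\Lambda+\gamma>\ln2$, the claimed bound exceeds one and is trivial. We may therefore assume that all $w_i\le\ln2$ and that $\varepsilon\le1/2$.

In Lemma 4 we have $r\le2\varepsilon$. Since $\eta\le\tilde\eta$, we also have $a\le M_i$ and $tb\le M_i$. Hence

$$
u_{j\to i}\ge f_{p_{j\to i}}(\eta_{j\to i}),\qquad p_{j\to i}=\frac{t_{ij}}{1+4\varepsilon M_i},
$$

and $\eta$ is a supersolution of $F_p$. Define

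$$\hat\eta_{j\to i}=\theta_j+e^{-w_j}(\tilde\eta_{j\to i}-\theta_j).$$

We will show that

$$
f_{p_{j\to i}}(\hat\eta_{j\to i})\ge e^{-w_i}f_{t_{ij}}(\tilde\eta_{j\to i}). \tag{6}
$$

Summing (6) over incoming edges shows that $\hat\eta$ is a subsolution of $F_p$, so $\eta\ge\hat\eta$. Lemma 3 and (6) then give $h_i\ge e^{-w_i}\tilde h_i(1)$. By concavity of $\tanh$, we obtain $m_i\ge(1-w_i)M_i$, which proves the theorem.

To prove (6), fix the edge and write $t=t_{ij}$, $p=p_{j\to i}$, and $\beta=\tanh\tilde\eta_{j\to i}$.

First, we bound the effect of replacing $t$ by $p$. For $0<z\le\tau$, the derivative of $\ln\operatorname{artanh}z$ with respect to $\ln z$ is at most $1/(1-z^2)\le1/c$. Therefore, for $y>0$,

$$
\ln f_t(y)-\ln f_p(y)\le4\varepsilon M_i/c. \tag{7}
$$

Second, we bound the effect of replacing $\tilde\eta$ by $\hat\eta$. Put $q=(1-t^2)\sinh^2y\ge c\tanh^2y$. Concavity gives $f_t(y)\ge\frac y2\big(f_t'(y/2)+f_t'(y)\big)$. Using (1) and $\sinh^2(y/2)\le\frac14\sinh^2y$, we get

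$$
\frac{f_t(y)}{yf_t'(y)}\ge1+\frac{3q}{8+2q}\ge1+\frac{3c}{10}\tanh^2y,
\qquad\text{so}\qquad
\frac{yf_t'(y)}{f_t(y)}\le1-\frac c5\tanh^2y .
$$

Along $y=\theta_j+e^{-w}(\tilde\eta_{j\to i}-\theta_j)$ with $0\le w\le w_j$, it follows that

$$
-\frac{d}{dw}\ln f_t(y)=\Big(1-\frac{\theta_j}{y}\Big)\frac{yf_t'(y)}{f_t(y)}\le1-\max\Big\{\frac\theta y,\ \frac c5\tanh^2y\Big\}.
$$

Since $w\le\ln2$, we have $\tanh y\ge\beta/2$, so the maximum is at least $c\beta^2/20$. It is also at least $c\theta^{2/3}/10$: use the first entry if $y\le\theta^{1/3}$, and $\tanh^2y\ge\theta^{2/3}/2$ otherwise. Hence the maximum is at least

$$\Gamma=\frac{c}{30}\big(\theta^{2/3}+\beta^2\big).$$

Integrating over $w$ gives

$$
\ln f_t(\tilde\eta_{j\to i})-\ln f_t(\hat\eta_{j\to i})\le w_j(1-\Gamma)\le w_j-\Lambda\Gamma. \tag{8}
$$

Finally, subadditivity of $\tanh$ gives $M_j\le\beta+\tau M_i$, and convexity of the square gives $M_j^2\le\beta^2/c+\tau M_i^2$. Consequently,

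$$
\frac{4\varepsilon M_i}{c}+w_j-w_i
\le\frac{4\varepsilon M_i}{c}-c\gamma M_i^2+\frac{\gamma\beta^2}{c}
\le\frac{4\varepsilon^2}{c^3\gamma}+\frac{\gamma\beta^2}{c}
=\Lambda\Gamma .
$$

Together with (7) and (8), this proves (6). ∎

**Example 2.** On a grid graph with $J\le1$ and $\theta\le1$, the relative error of the endpoint is $O(J^2\theta^{-4/3})$. The constant is the same in every dimension and on both sides of the critical temperature.

### 4.4 Worst-Case Models

For $k\in\{1,2,3,5\}$ and every prime power $d$, there is a connected $(d+1)$-regular graph $\mathcal H_d$ with girth $2k+2$ and

$$n=2(1+d+\dots+d^k)\le4d^k$$

vertices. These are the complete bipartite graphs and the incidence graphs of projective planes, generalized quadrangles, and generalized hexagons (see [1] for the last two). The restriction on $k$ below comes only from the existence of these graphs.

**Theorem 7 (Property 1.3).** *In each of the following cases there is a sequence of homogeneous models, with girth larger than $2k$ and $J\to0$, that has the stated properties.*

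*(a) For every $k\ge1$ and $\varepsilon>0$: $\ \theta=J^k/\varepsilon$ and $\limsup\min_i\zeta_i^*<1$.*

*(b) For $k\in\{1,2,3,5\}$ and $0<\varepsilon\le1$: $\ \theta=J^k/\varepsilon$ and $\min_i\zeta_i^*\le1-2^{-3k-10}\varepsilon$.*

*(c) For $k\in\{1,2,3,5\}$ and every $K>0$: $\ \theta\ge KJ^{3k/4}$ and $\liminf\max_i\big(\tilde m_i(1)-m_i\big)>0$.*

*Proof of (a).* Join two variables $o$ and $o'$ by $D=\lfloor1/(J\theta)\rfloor$ internally disjoint paths, each with $k+1$ edges.

First, we compute the exact field. Write the potentials, up to constants, as $1+\tau xx'$ and $1+x\tanh\theta$. Summing out the interior of one path leaves a factor proportional to

$$1+\alpha_1(x_o+x_{o'})+\alpha_2x_ox_{o'},\qquad \alpha_1\sim J\theta,\quad \alpha_2\sim J^{k+1}=\varepsilon J\theta .$$

The leading terms come from one end edge and from the whole path, respectively. The other terms are $O(J^2\theta)$ and $O(J^2\theta^2)$. The $D$-th power of this factor tends to $\exp(x_o+x_{o'}+\varepsilon x_ox_{o'})$. Hence

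$$
h_o\to1+\operatorname{artanh}(\tanh\varepsilon\tanh1)<1+\varepsilon\tanh1 .
$$

Second, fix $\zeta\in(0,1]$ and put $t=\tanh(\zeta J)$. Every BP cavity field leaving $o'$ is at least $(D-1)f_t(\theta)$, which tends to $\zeta$. The cavity fields leaving interior variables are at most $\theta+J$, so $f_t(y)\sim ty$ for them. Every cavity field arriving at $o$ is therefore at least $\theta+(1-o(1))t^k\tanh\zeta$. This gives

$$
\liminf\tilde h_o(\zeta)\ge\zeta+\varepsilon\zeta^{k+1}\tanh\zeta .
$$

For some fixed $\zeta<1$, the right-hand side exceeds $\lim h_o$. Then $\zeta_o^*<\zeta$ for all small $J$. ∎

*Proof of (b).* Let $\tau=1/(2d)$ with $d\to\infty$, and glue $L$ copies of $\mathcal H_d$ at one common variable $o$. Write $\chi(t)=(d+1)t/(1-dt)$.

First, the exact contributions of the copies to $h_o$ add. On a single copy, the constant $\theta/(1-d\tau)$ is a supersolution. Theorem 5 therefore gives

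$$
h_o-\theta\le L\theta\chi(\tau),\qquad\text{where }\chi(\tau)\to1. \tag{9}
$$

Second, we count cycles. In one copy, $W=(d+1)d^k$ paths of length $k+1$ start at $o$. By Cauchy–Schwarz, at least $W^2/n-W$ ordered pairs of distinct paths share their endpoint. For $d\ge6$, this number is at least $d^{k+2}/8$. Because of the girth, each such pair forms an oriented cycle of length $2k+2$ through $o$.

Third, fix $\zeta=1-2^{-3k-10}\varepsilon$ and put $t=\tanh(\zeta J)$. The BP cavity fields leaving $o$ are at least $(L-1)f_t(\theta)$. Choose $L$ so large that their hyperbolic tangents exceed $3/4$. The largest of the other cavity fields satisfies $y\le\theta+J+d\tau y$, so it is at most $2(\theta+J)$. For these fields, $f_t(y)\ge t'y$ with a common $t'\le t$ that satisfies $t'\sim t$.

Define $z_{o\to v}=1/2$, and $z_{v\to w}=\tilde\eta_{v\to w}(\zeta)-\theta/(1-dt')$ for $v\ne o$. For large $d$ we have $\theta/(1-dt')\le1/4$, and the BP equations imply

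$$
z_{v\to w}\ge t'\sum_{l\in N(v)\setminus w}z_{l\to v}\qquad\text{for } v\ne o .
$$

Since $dt'<1$, the smallest entry of $z$ cannot be negative. Iterating this inequality along the cycles counted above yields

$$
\frac{\tilde h_o(\zeta)-\theta}{L\theta}\ge\chi(t')+\frac{d^{k+2}\,t'^{\,2k+2}}{16\,\theta}.
$$

Finally, $dt'\to\zeta/2\ge1/4$ and $d^k\theta\to2^{-k}/\varepsilon$. The limit of the right-hand side is thus at least

$$
\frac{\zeta}{2-\zeta}+2^{-3k-8}\varepsilon\ \ge\ 1-2(1-\zeta)+2^{-3k-8}\varepsilon\ >\ 1 .
$$

Comparison with (9) shows that $\zeta_o^*<\zeta$ for all large $d$. ∎

*Proof of (c).* Consider $\mathcal H_d$ with $\tau=1/d$ and $\theta=\delta n^{-3/4}$, where $d\to\infty$.

First, all BP cavity fields at $\zeta=1$ equal the positive solution of

$$y=\theta+d\,f_\tau(y)=\theta+\tanh y+O(\tau^2\tanh^3y).$$

Since $y-\tanh y\ge\frac13\tanh^3y$, we have $y-\tanh y\sim\theta$. Consequently

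$$
n^{1/4}\,\tilde m_v(1)\to(3\delta)^{1/3} \tag{10}
$$

for every $v$, uniformly for bounded $\delta>0$.

Second, we show that the exact means cannot have this limit for all large $\delta$. Let $\Phi_d(z)$ be the partition function at field $zn^{-3/4}$, divided by its value at zero field. Then

$$(\ln\Phi_d)'(\delta)=n^{1/4}\,\bar m,$$

where $\bar m$ is the average exact mean. By Theorem 5 and (10), the functions $\Phi_d$ are uniformly bounded on bounded positive intervals. Their Taylor coefficients are nonnegative by spin-flip symmetry, so $|\Phi_d(z)|\le\Phi_d(|z|)$.

By Montel's theorem, a subsequence converges, together with its derivatives, to an entire function $\Phi$ with $\Phi\ge1$ on $\mathbb R$. The function $\psi=\Phi'/\Phi$ is analytic on $\mathbb R$ and satisfies $\psi(\delta)\le(3\delta)^{1/3}$ for $\delta>0$. Equality on an interval would imply $\psi(\delta)^3=3\delta$ on all of $\mathbb R$, which contradicts differentiability at zero. We can therefore fix $\delta\ge3K$ with

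$$\psi(\delta)<(3\delta)^{1/3}.$$

Since $n\le4d^k$ and $dJ\to1$, we have $\theta\ge KJ^{3k/4}$ for large $d$.

Finally, we turn this relative error into an absolute one. Choose a variable $v$ of $\mathcal H_d$ with $m_v\le\bar m$. Take $L=\lfloor d\,n^{1/4}\rfloor$ disjoint copies of $\mathcal H_d$, and join a new variable $o$ to every copy of $v$. This creates no new cycles. Summing out the copies gives

$$
h_o=\theta+L\operatorname{artanh}(\tau m_v)\le\psi(\delta)+o(1).
$$

The BP cavity fields within each copy form a supersolution for $\mathcal H_d$ alone. Lemma 1 and (10) thus give $\tilde h_o(1)\ge(3\delta)^{1/3}-o(1)$. The error at $o$ stays bounded away from zero. ∎

## 5 Conclusion

We located the exact marginals of unidirectional models on the solution path of SBP. In particular, we showed that: (i) on a connected graph with a loop, every variable passes its exact marginal before the endpoint; (ii) for leakage at most $1/2$, it does so no earlier than an explicit point $\zeta_0$, so that SBP certifies its own accuracy; and (iii) the error of the endpoint is bounded independently of the size and the degrees of the graph.

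For $k\in\{1,2,3,5\}$, girth larger than $2k$, and fields at least $J^\alpha$, the worst-case error of the endpoint tends to zero with $J$ exactly when $\alpha<3k/4$. For other $k$ we proved only that this condition is sufficient. Our proofs rely on attractive couplings and on fields of one sign. Whether comparable bounds hold for the frustrated models in which the benefit of early stopping was first observed remains open.
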